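# Policy Gradient Method With Adaptive Restarts: The Price of Distribution Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the cost of policy gradient depends on the distribution mismatch coefficient $C$ when the learner may reweight its start states. For general policy classes that are closed under improvement, existing global guarantees pay a polynomial in $C$ and multiply the approximation error by $C$. We keep the projected gradient update and change only the restart distribution. With exact gradients, we show that softmax restarts reach an $\epsilon$-global optimum in $\mathcal O((1+\log C)\epsilon^{-2})$ updates, and that $C$ no longer multiplies the approximation error. We then design a model-free method for $p$ parameters. It uses $\tilde{\mathcal O}(Cp\epsilon^{-2})$ episodes to test start states, while its number of gradient episodes is logarithmic in $C$. Finally, we prove that every algorithm needs $\tilde\Omega(Cp\epsilon^{-2})$ episodes, and that every algorithm with fixed restarts needs $\tilde\Omega(C^2p\epsilon^{-2})$.

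## 1. Introduction

A policy gradient method improves a policy where its training episodes go. Following Kakade & Langford (2002), the theory therefore starts episodes from an exploratory distribution $\mu$. The quality of $\mu$ is measured by the mismatch coefficient $C=\|d^*/\mu\|_\infty$, where $d^*$ is the visitation distribution of an optimal policy. This coefficient enters the number of updates, the number of samples and the approximation error (Scherrer & Geist, 2014; Agarwal et al., 2021; Bhandari & Russo, 2024). For uniform $\mu$, it can equal the number of states.

A simulator that can save states also allows the learner to return to those where it does badly. Such prioritized restarts are used in practice (Tavakoli et al., 2018; Jiang et al., 2021; Chen & Xie, 2026). To our knowledge, the following question has remained open for general policy classes: *how much of the dependence on $C$ is intrinsic, and how much comes from keeping the restart distribution fixed?*

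We answer it using an idea from robust reinforcement learning. Wang & Zou (2022) showed that the largest value over states can be differentiated by restarting an ordinary policy gradient from the worst state. After LogSumExp smoothing, the restart comes from a softmax over states. They combined this with a Polyak-Łojasiewicz (PL) condition to handle contaminated transitions, with a PL constant that still contains $1/\min_s\mu(s)$. We apply the same device to an ordinary MDP in order to remove that factor. Our contributions are as follows.

- The state of largest value may already be played optimally, so restarting there need not help. We add the Bellman residual to the score of each state. The resulting worst-state restarts converge in the sup norm in $\tilde{\mathcal O}(\epsilon^{-1})$ updates, with no dependence on $C$ (Theorem 4.1).

- That rule needs the gradient at every state. We give a smoothed rule that needs one policy gradient per update. It accumulates residuals inside the LogSumExp, which supplies a potential although the objective changes at every step. The coefficient $C$ is replaced by $\mathrm{KL}(d^*\|\mu)\le\log C$ (Theorem 5.1).

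- In the model-free setting, scores cannot be tracked accurately. We test a pool of states at several accuracies and double the weight of each state that fails a test. The restart distribution then moves no faster than the mean residual, and the PL-condition pays for this movement. The cost is $\tilde{\mathcal O}(Cp\epsilon^{-2})$ episodes, plus a term logarithmic in $C$ (Theorem 6.1).

- We show that the term $Cp\epsilon^{-2}$ is optimal up to logarithms, and that fixed restarts force $C^2p\epsilon^{-2}$ on every algorithm (Theorem 7.1).

### 1.1. Related Works

**Policy search with fixed restarts.** Guarantees polynomial in $C$ are known for conservative policy iteration and related methods (Kakade & Langford, 2002; Bagnell et al., 2003; Scherrer & Geist, 2014; Brukhim et al., 2022). For tabular projected policy gradient, Agarwal et al. (2021) obtain $\mathcal O(C^2\epsilon^{-2})$ updates and Xiao (2022) obtains $\mathcal O(C^2\epsilon^{-1})$. Bhandari & Russo (2024) derive gradient dominance from closure under improvement, with a constant proportional to a concentrability coefficient. Later rates under gradient dominance are polynomial in the dominance constant (Fatkhullin et al., 2023; Sherman et al., 2025). Theorem 7.1 shows that no refinement of fixed-restart methods can reach our dependence on $C$.

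**Settings with weaker dependence on mismatch.** With exact tabular updates, mirror descent avoids $C$ (Agarwal et al., 2021; Johnson et al., 2023). With linear action values, coverage can be built from the features (Agarwal et al., 2020; Yin et al., 2022). With a Bellman-complete class of value functions, the sample complexity is linear in concentrability (Chen & Jiang, 2019), and a minimax regression avoids amplifying misspecification (Amortila et al., 2024). We assume no class of value functions. Our sampling model corresponds to the hybrid resets of Krishnamurthy et al. (2025), whose positive result is for Block MDPs. Our fixed-restart lower bound uses a combination lock with hidden states, as theirs do.

**Curricula and reweighting.** Monette et al. (2025) prove convergence to first-order stationarity for environment design. Rajaraman et al. (2026) use boosting to select prompts for reasoning models. Our tools include multiplicative weights (Clarkson, 1995; Freund & Schapire, 1997), common descent directions (Fliege & Svaiter, 2000), and Levin's allocation of tests across accuracies (see Goldreich, 2014).

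## 2. Preliminaries

**Markov Decision Process.** We consider finite state and action spaces $\mathcal S$ and $\mathcal A$, possibly random costs in $[0,1]$, and a discount factor $\gamma\in[0,1)$. Let $H=1/(1-\gamma)$. A policy $\pi_\theta$ has value functions $V_\theta,Q_\theta$ with values in $[0,H]$. The optimal value over all policies is $V^*$. For $\nu\in\Delta(\mathcal S)$, write $J_\nu(\theta)=\mathbb E_\nu V_\theta$ and $J^*_\nu=\mathbb E_\nu V^*$. The discounted visitation distribution is
$$d^\theta_\nu(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(S_t=s\mid S_0\sim\nu,\pi_\theta).$$

**Distribution Mismatch.** Fix an optimal policy, and let $d^*_\rho$ be its visitation distribution from the performance measure $\rho$. For the exploratory distribution $\mu$, define
$$C_\rho=\|d^*_\rho/\mu\|_\infty,\qquad K_\rho=\mathrm{KL}(d^*_\rho\|\mu)\le\log C_\rho .$$

**Bellman Residual.** Let $g_\theta(s)=V_\theta(s)-\min_aQ_\theta(s,a)\in[0,H]$. The performance difference lemma (Kakade & Langford, 2002) gives
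$$J_\rho(\theta)-J^*_\rho\le H\,\mathbb E_{d^*_\rho}g_\theta. \tag{1}$$
We abbreviate $V_{\theta_t},g_{\theta_t}$ to $V_t,g_t$. The notations $\tilde{\mathcal O}$ and $\tilde\Omega$ hide polylogarithmic factors in the displayed parameters and in the constants of Section 3, but not in $|\mathcal S|$.

## 3. Policy Gradient With Restarts

**Assumption 3.1.** The set $\Theta\subset\mathbb R^p$ is convex and compact, with nonempty interior and diameter $D$. The policy is twice continuously differentiable in $\theta$. There are $k_\pi>0$ and $l_\pi\ge0$ such that, for all $s$, $\theta$ and unit vectors $v$,
$$\sum_a|\partial_v\pi_\theta(a|s)|\le k_\pi,\qquad \sum_a|\partial_v^2\pi_\theta(a|s)|\le l_\pi .$$

**Assumption 3.2.** There are $\delta\ge0$ and $\kappa\ge1$ such that, for all $\theta\in\Theta$ and $d\in\Delta(\mathcal S)$, the one-step objective $B(\theta')=\mathbb E_{s\sim d}\sum_a\pi_{\theta'}(a|s)Q_\theta(s,a)$ satisfies:

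1. (Closure) $\min_\Theta B\le\mathbb E_{s\sim d}\min_aQ_\theta(s,a)+\delta$.
2. (One-step dominance) $B(\theta)-\min_\Theta B\le\kappa\max_{\theta'\in\Theta}\langle\nabla B(\theta),\theta-\theta'\rangle$.

These are the conditions of Bhandari & Russo (2024), except that we require them for every weighting $d$, since our weighting changes. The first holds if, for each $\theta$, some policy in the class is $\delta$-greedy for $Q_\theta$ at every state. The second holds with $\kappa=1$ whenever $B$ is convex, and in particular for every affine parameterization.

Define
$$G=k_\pi H^2,\qquad L=l_\pi H^2+2k_\pi^2H^3,\qquad \Lambda=\max\{L\kappa^2D^2,\kappa\}.$$
All our algorithms use the projected update
$$\theta_{t+1}=\mathrm{Proj}_\Theta\Big(\theta_t-\frac1{2L}\nabla J_{\nu_t}(\theta_t)\Big), \tag{2}$$
with an exact or an estimated gradient. They differ in the restart distribution $\nu_t$.

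**Theorem 3.3 (PL-Condition).** Under Assumptions 3.1 and 3.2, for all $\theta$ and $\nu$,
$$\mathbb E_\nu g_\theta\le\kappa\max_{\bar\theta\in\Theta}\langle\nabla J_\nu(\theta),\theta-\bar\theta\rangle+H\delta. \tag{3}$$
Consequently, for every $\alpha\in[0,1/\kappa]$ there is $\theta'\in\Theta$ with
$$\langle\nabla J_\nu(\theta),\theta'-\theta\rangle+L\|\theta'-\theta\|^2\le-\alpha\,\mathbb E_\nu g_\theta+\alpha H\delta+\Lambda\alpha^2. \tag{4}$$

Inequality (3) is the first half of the usual gradient dominance argument, and it contains no mismatch coefficient. The usual second half combines (1) with $\mathbb E_{d^*_\rho}g_\theta\le C_\rho\mathbb E_\mu g_\theta$. The next three sections replace this change of measure by a choice of $\nu_t$. Both assumptions remain in force throughout them.

## 4. Global Optimality: Worst-State Restarts

We first consider an ideal rule. Define
$$\varphi_t(\nu,\theta')=\langle\nabla J_\nu(\theta_t),\theta'-\theta_t\rangle+\alpha\,\mathbb E_\nu g_t+L\|\theta'-\theta_t\|^2,$$
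and choose
$$\nu_t\in\arg\max_{\nu\in\Delta(\mathcal S)}\min_{\theta'\in\Theta}\varphi_t(\nu,\theta'). \tag{5}$$
This distribution is supported on the states whose predicted improvement is smallest compared with the target $\alpha g_t(s)$.

**Theorem 4.1.** Let $\epsilon\in(0,1]$ and $\alpha=\epsilon/(2H\Lambda)$. For $T\ge 2\Lambda H^2\epsilon^{-1}\log(2H/\epsilon)$, the update (2) with restarts (5) satisfies
$$\|V_T-V^*\|_\infty\le\epsilon+H^2\delta .$$

Thus the projected update itself has no intrinsic dependence on $C_\rho$. However, solving (5) requires the gradient of the value at every state.

## 5. Smoothed Restarts

We now smooth the maximum over states. For $u:\mathcal S\to\mathbb R$, let
$$\mathrm{LSE}_\mu(u)=H\log\mathbb E_\mu e^{u/H}.$$
For any fixed $b$, the gradient of $\mathrm{LSE}_\mu(V_\theta+b)$ is the policy gradient restarted from $\nu\propto\mu e^{(V_\theta+b)/H}$. With $b=0$ and uniform $\mu$, this is the softmax restart of Wang & Zou (2022). We let $b$ record past residuals.

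**Algorithm 1: Policy Gradient With Smoothed Restarts**

**Input:** $T,\alpha,\mu$. **Initialization:** $\theta_0\in\Theta$ and $b_{-1}=0$.

For $t=0,\dots,T-1$:

1. Set $b_t=b_{t-1}+\alpha g_t$.
2. Set $\nu_t(s)\propto\mu(s)\exp\big((V_t(s)+b_t(s))/H\big)$.
3. Compute $\theta_{t+1}$ by (2).

**Output:** $\theta_U$, with $U$ uniform on $\{0,\dots,T-1\}$.

**Theorem 5.1.** For $\alpha\in(0,1/\kappa]$ and every $\rho$, Algorithm 1 satisfies
$$\mathbb E J_\rho(\theta_U)-J^*_\rho\le\frac{H^2(1+K_\rho)}{\alpha T}+H\Lambda\alpha+H^2\delta .$$
In particular, for $\epsilon\in(0,1]$ and $\alpha=\epsilon/(2H\Lambda)$, the error is at most $\epsilon+H^2\delta$ once
$$T\ge4\Lambda H^3(1+K_\rho)\,\epsilon^{-2}.$$

The algorithm does not use $\rho$. If $\mu$ is uniform, then $K_\rho\le\log|\mathcal S|$, so one run serves every initial state.

A small example shows what fixed restarts lose under the same assumptions. Take $\gamma=0$, two states with $\mu=(1/C,1-1/C)$, and $C\ge3$. Action $a\in\{0,1\}$ costs $1-a$ in the first state and $\delta a$ in the second. One parameter $\theta\in[0,1]$ is the probability of action $1$ in both states, and $\rho$ is concentrated on the first state.

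- If $\delta=0$, the gradient of $J_\mu$ is $-1/C$. From $\theta_0=0$, update (2) with $\nu_t=\mu$ needs $8C$ steps to reach error $1/2$.
- If $\delta=2/(C-1)$, then $J_\mu(\theta)=(1+\theta)/C$. The update converges to $\theta=0$, whose error is $1=(C-1)\delta/2$.

## 6. Model-Free Restarts

Algorithm 1 reads the score of every state. We now assume only that the learner can draw states from $\mu$ and start an episode from any state it has drawn.

Let $\tau$ have the law $\mathbb P(\tau=j)=(1-\gamma)\gamma^j$. We use two kinds of episodes, each of expected length at most $2H$.

- A *test episode* starts at $(s,a)$, follows $\pi_\theta$, and returns $H$ times the cost at time $\tau$. This is an unbiased estimate of $Q_\theta(s,a)$ in $[0,H]$.
- A *gradient episode* starts at $s$ and follows $\pi_\theta$ to $s'=S_\tau$. It draws a uniform action $a$, estimates $Q_\theta(s',a)$ by $\hat Q$ as above, and returns $H|\mathcal A|\hat Q\,\nabla\pi_\theta(a|s')$. This is an unbiased estimate of $\nabla V_\theta(s)$ with norm at most $|\mathcal A|G$.

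Fix an accuracy $\zeta\in(0,1/2]$. The routine $\mathrm{Test}(\theta,s,\Delta)$ estimates each $Q_\theta(s,a)$ by the mean $\hat Q(a)$ of $\lceil2H^2\Delta^{-2}\log(2|\mathcal A|H/\zeta)\rceil$ test episodes. It reports a *hit* if
$$\sum_a\pi_\theta(a|s)\hat Q(a)-\min_a\hat Q(a)>2\Delta .$$

Large residuals are cheap to detect but matter even when they are rare. Small residuals are expensive to detect but matter only when they are common. We therefore assign more states to the coarser tests. Given $C\ge1$, let $r=\lceil\log_2(H/\zeta)\rceil$, and for $0\le\ell<r$ set
$$\Delta_\ell=2^\ell\zeta,\qquad n_\ell=\Big\lceil\frac{8C\Delta_\ell}{\zeta}\Big(p\log\Big(1+\frac{8GD}\zeta\Big)+\log\frac{rH}\zeta\Big)\Big\rceil,\qquad n=\sum_\ell n_\ell .$$
The remaining parameters are
$$\alpha=\frac\zeta{4\Lambda},\qquad\beta=\frac\alpha{2H},\qquad T=\Big\lceil\frac{\log_2n}{\beta\zeta}\Big\rceil,\qquad M=\Big\lceil\frac{4|\mathcal A|^2H\Lambda}{\zeta^2}\Big\rceil .$$

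**Algorithm 2: Model-Free Policy Gradient With Restarts**

**Input:** $C,\zeta$. **Initialization:** Choose $\theta_0\in\Theta$. For each $\ell$, draw $n_\ell$ independent states from $\mu$ and assign them level $\ell$. Item $i$ of this pool has state $s_i$, level $\ell(i)$ and weight $w_0(i)=1$.

For $t=0,\dots,T-1$:

1. Let $\nu_t$ select item $i$, and hence state $s_i$, with probability proportional to $w_t(i)$.
2. Average $M$ independent gradient episodes started from $\nu_t$, and use the average in (2).
3. Independently for each $i$, run $\mathrm{Test}(\theta_t,s_i,\Delta_{\ell(i)})$ with probability $\beta\Delta_{\ell(i)}$.
4. Double the weight of every item with a hit, and keep the other weights.

**Output:** $\theta_U$, with $U$ uniform on $\{0,\dots,T-1\}$.

**Theorem 6.1.** For every $\rho$ with $C_\rho\le C$, Algorithm 2 satisfies
$$\mathbb E J_\rho(\theta_U)-J^*_\rho\le r\,(121H\zeta+48H^2\delta).$$
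For $\epsilon\in(0,1]$, a choice $\zeta=\tilde\Theta(\epsilon/H)$ gives error $\epsilon+48rH^2\delta$. The algorithm then makes $\tilde{\mathcal O}(\Lambda H^3\epsilon^{-2})$ updates, and its expected number of episodes is
$$\underbrace{\tilde{\mathcal O}\big(Cp\,|\mathcal A|H^4\epsilon^{-2}\big)}_{\text{tests and draws from }\mu}\;+\;\underbrace{\tilde{\mathcal O}\big(|\mathcal A|^2\Lambda^2H^6\epsilon^{-4}\big)}_{\text{gradient episodes}} .$$
The numbers of updates and of gradient episodes depend on $C$ only through the factor $\log_2 n$.

The expected budget can be made deterministic, as shown in Appendix D.3.

## 7. Lower Bounds

An algorithm has *arbitrary restarts* if it may start an episode at any state. This includes a generative model. It has *fixed restarts* if each episode starts at a fresh draw from $\mu$ or from $\rho$, whichever it chooses. In both cases it may use any actions and output any policy.

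**Theorem 7.1.** Let $C\ge4$ be a power of two, let $p$ be a multiple of $2\log_2C$, and let $\epsilon\le1/24$. Consider the instances with $p$ parameters, two actions, $H\le2\log_2C$ and $C_\rho\le C$ that satisfy Assumptions 3.1 and 3.2 with
$$D=\sqrt p,\qquad k_\pi=2,\qquad l_\pi=0,\qquad\kappa=1,\qquad\delta=0 .$$
Suppose that an algorithm uses at most $N$ episodes and has expected error at most $\epsilon$ on all of them. Then
$$N\ge\frac{10^{-6}\,Cp}{\epsilon^2\log_2C}\quad\text{with arbitrary restarts},\qquad N\ge\frac{10^{-6}\,C^2p}{\epsilon^2\log_2C}\quad\text{with fixed restarts}.$$

On this family, Algorithm 2 uses $\tilde{\mathcal O}(Cp\epsilon^{-2}+p^2\epsilon^{-4})$ episodes. For $C\ge p\epsilon^{-2}$, the minimax number of episodes is therefore $\tilde\Theta(Cp\epsilon^{-2})$, and projected policy gradient attains it. In this regime every fixed-restart algorithm is worse by a factor $\tilde\Omega(C)$.

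## 8. Discussions

With adaptive restarts, the mismatch coefficient measures the cost of finding the relevant states. This cost is linear in $C$ and cannot be avoided. The number of gradient updates is at most logarithmic in $C$, and the approximation error is independent of it.

We do not show that the additive $\epsilon^{-4}$ term or the powers of $H$ are optimal. For small $C$, fixed-restart methods with variance reduction may use fewer episodes. Our $\delta$ is a worst case over weightings, so it can exceed the on-distribution error in classical bounds. Finally, Assumption 3.2 excludes parameterizations whose one-step objective has bad stationary points, and its constant degrades for saturated softmax policies. Our results do not address these obstacles.

# Appendix

We repeatedly use that $\mathrm{Proj}_\Theta(\theta-v/(2L))$ is the unique minimizer of $\langle v,\theta'-\theta\rangle+L\|\theta'-\theta\|^2$ over $\theta'\in\Theta$. We also use $G^2\le HL/2$, which follows from the definitions.

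## A. Policy Gradient With Restarts

### A.1. Smoothness of the Value Function

**Lemma A.1.** For every state $s$ and unit vector $v$, we have $|\partial_vV_\theta(s)|\le G$ and $|\partial_v^2V_\theta(s)|\le L$. Moreover, $g_\theta(s)$ is $2G$-Lipschitz in $\theta$.

*Proof.* Let primes denote $\partial_v$, and let $P^\pi$ be the state transition matrix of $\pi_\theta$. Differentiating the Bellman equation gives
$$V'=\sum_a\pi'Q+\gamma P^\pi V',\qquad V''=\sum_a\pi''Q+2\sum_a\pi'Q'+\gamma P^\pi V'',$$
where $\|Q'\|_\infty\le\|V'\|_\infty$. Hence $\|V'\|_\infty\le k_\pi H^2=G$ and $\|V''\|_\infty\le H(l_\pi H+2k_\pi G)=L$. Both $V_\theta(s)$ and $\min_aQ_\theta(s,a)$ are $G$-Lipschitz, which gives the last claim. ∎

### A.2. Proof of Theorem 3.3: PL-Condition

Apply Assumption 3.2 with $d=d^\theta_\nu$. Since $B(\theta)=\mathbb E_dV_\theta$, its two parts give
$$\mathbb E_dg_\theta\le\kappa\max_{\bar\theta}\langle\nabla B(\theta),\theta-\bar\theta\rangle+\delta .$$
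The policy gradient theorem (Sutton et al., 1999) states that $\nabla J_\nu(\theta)=H\nabla B(\theta)$. Also, $\nu\le Hd$ and $g_\theta\ge0$. Multiplying the display by $H$ proves (3).

Let $\bar\theta$ attain the maximum in (3), and put $\theta'=\theta+\kappa\alpha(\bar\theta-\theta)$. This point lies in $\Theta$ because $\kappa\alpha\le1$. By (3), the linear term in (4) is at most $-\alpha(\mathbb E_\nu g_\theta-H\delta)$. The quadratic term is at most $L\kappa^2\alpha^2D^2\le\Lambda\alpha^2$. ∎

## B. Proof of Theorem 4.1: Global Optimality of Worst-State Restarts

Since $\Lambda\ge\kappa$, we have $\alpha\le1/\kappa\le1$. The function $\varphi_t$ is affine in $\nu$ and strongly convex in $\theta'$, on compact convex sets. It therefore has a saddle point with first component $\nu_t$. The second component is the unique minimizer of $\varphi_t(\nu_t,\cdot)$, which is $\theta_{t+1}$. By (4), for every $\nu$,
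$$\varphi_t(\nu,\theta_{t+1})\le\varphi_t(\nu_t,\theta_{t+1})\le\alpha H\delta+\Lambda\alpha^2 .$$
Take $\nu$ to be the point mass at $s$. Lemma A.1 then gives
$$V_{t+1}(s)\le V_t(s)-\alpha g_t(s)+\alpha H\delta+\Lambda\alpha^2 .$$

Now $V_t-\alpha g_t=(1-\alpha)V_t+\alpha\mathbf TV_t$, where $\mathbf T$ is the Bellman optimality operator. This operator is a $\gamma$-contraction with fixed point $V^*$, and $V_{t+1}\ge V^*$. Thus
$$\|V_{t+1}-V^*\|_\infty\le(1-\alpha/H)\|V_t-V^*\|_\infty+\alpha H\delta+\Lambda\alpha^2 .$$
Iterating, we obtain $\|V_T-V^*\|_\infty\le He^{-\alpha T/H}+H\Lambda\alpha+H^2\delta$. Each of the first two terms is at most $\epsilon/2$. ∎

## C. Proof of Theorem 5.1: Convergence Rate of Smoothed Restarts

Let $F_t(\theta)=\mathrm{LSE}_\mu(V_\theta+b_t)$, where $b_t$ is held fixed. With $\nu\propto\mu e^{(V_\theta+b_t)/H}$, differentiation and Lemma A.1 give
$$\nabla F_t(\theta)=\mathbb E_\nu\nabla V_\theta,\qquad\partial_v^2F_t(\theta)=\mathbb E_\nu\partial_v^2V_\theta+\frac{\mathrm{Var}_\nu(\partial_vV_\theta)}H\le L+\frac{G^2}H\le2L .$$
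In particular, $\nabla F_t(\theta_t)=\nabla J_{\nu_t}(\theta_t)$. Taylor's theorem, the minimizing property of $\theta_{t+1}$, and (4) imply
$$F_t(\theta_{t+1})\le F_t(\theta_t)-\alpha\,\mathbb E_{\nu_t}g_t+\alpha H\delta+\Lambda\alpha^2. \tag{6}$$

The function $\mathrm{LSE}_\mu$ is convex, and its gradient at $V_t+b_t$ is $\nu_t$. Since $b_{t-1}=b_t-\alpha g_t$,
$$F_t(\theta_t)\le F_{t-1}(\theta_t)+\alpha\,\mathbb E_{\nu_t}g_t. \tag{7}$$
The residual terms in (6) and (7) cancel. Summing over $t$ and using $F_{-1}(\theta_0)\le H$ gives
$$F_{T-1}(\theta_T)\le H+T(\alpha H\delta+\Lambda\alpha^2).$$

By Jensen's inequality, $\mathbb E_du\le\mathrm{LSE}_\mu(u)+H\,\mathrm{KL}(d\|\mu)$ for all $d$ and $u$. Take $d=d^*_\rho$ and $u=V_T+b_{T-1}$. As $V_T\ge0$,
$$\alpha\sum_{t<T}\mathbb E_{d^*_\rho}g_t\le H(1+K_\rho)+T(\alpha H\delta+\Lambda\alpha^2).$$
Divide by $\alpha T$ and apply (1). ∎

## D. Model-Free Restarts

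The parameters satisfy $\alpha\le1/\kappa$, $\Delta_\ell<H$, $\beta\Delta_\ell\le1$ and $n\ge2$.

### D.1. Residuals on the Pool

**Lemma D.1.** For every realization of the pool and every item $i$,
$$\Delta_{\ell(i)}\;\mathbb P\big(g_U(s_i)>3\Delta_{\ell(i)}\,\big|\,\text{pool}\big)\le14\zeta+6H\delta .$$

*Proof.* We condition on the pool throughout. Let $\mathcal F_t$ be the history before round $t$. Let $X_t(i)\in\{0,1\}$ indicate that item $i$ is tested and has a hit in round $t$. Put
$$x_t=\sum_i\nu_t(i)X_t(i),\qquad e_t=\mathbb E\big[\mathbb E_{\nu_t}g_t\big].$$

*Step 1: the tests.* Write $\Delta=\Delta_{\ell(i)}$. By Hoeffding's inequality and a union bound over actions, all estimates in a test are within $\Delta/2$ of their means with probability at least $1-\zeta/H\ge1/2$. On this event the estimated residual is within $\Delta$ of $g_t(s_i)$.

Let $q$ be the probability that the test reports a hit. If $g_t(s_i)>3\Delta$, then $q\ge1/2$. If $g_t(s_i)\le\Delta$, then $\Delta q\le\zeta$. If $g_t(s_i)>\Delta$, then $\Delta q\le g_t(s_i)$. Hence
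$$\frac{\beta\Delta}2\,\mathbf 1\{g_t(s_i)>3\Delta\}\le\mathbb E[X_t(i)\mid\mathcal F_t]\le\beta\,(g_t(s_i)+\zeta). \tag{8}$$
In particular, $\mathbb Ex_t\le\beta(e_t+\zeta)$.

*Step 2: the gradient step.* Let $v_t$ be the estimated gradient, $\xi_t=v_t-\nabla J_{\nu_t}(\theta_t)$, and $h_t=\theta_{t+1}-\theta_t$. Lemma A.1 and Young's inequality give
$$J_{\nu_t}(\theta_{t+1})-J_{\nu_t}(\theta_t)\le\langle v_t,h_t\rangle+L\|h_t\|^2+\frac{\|\xi_t\|^2}{2L}.$$
The right side does not decrease if we replace $h_t$ by $\theta'-\theta_t$, where $\theta'$ is the point from (4) for $(\theta_t,\nu_t)$. This point is determined by $\mathcal F_t$, and $\mathbb E[\xi_t\mid\mathcal F_t]=0$. Moreover,
$$\frac{\mathbb E\|\xi_t\|^2}{2L}\le\frac{|\mathcal A|^2G^2}{2LM}\le\frac{|\mathcal A|^2H}{4M}\le\Lambda\alpha^2 .$$
Since $2\Lambda\alpha=\zeta/2$, we obtain
$$\mathbb E\big[J_{\nu_t}(\theta_{t+1})-J_{\nu_t}(\theta_t)\big]\le-\alpha e_t+\alpha H\delta+\alpha\zeta/2. \tag{9}$$

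*Step 3: the change of objective.* The weight update gives
$$\nu_{t+1}(i)=\frac{\nu_t(i)(1+X_t(i))}{1+x_t}\le\nu_t(i)(1+X_t(i)).$$
Values lie in $[0,H]$, so $J_{\nu_{t+1}}(\theta_{t+1})\le J_{\nu_t}(\theta_{t+1})+Hx_t$. Combine this with (9), Step 1 and $H\beta=\alpha/2$:
$$\mathbb E\big[J_{\nu_{t+1}}(\theta_{t+1})-J_{\nu_t}(\theta_t)\big]\le-\frac\alpha2e_t+\alpha(H\delta+\zeta).$$
The sum of the left side over $t<T$ is at least $-H$. Since $2H/(\alpha T)=1/(\beta T)\le\zeta$,
$$\frac1T\sum_{t<T}e_t\le3\zeta+2H\delta. \tag{10}$$

*Step 4: the weights.* The final total weight is $n\prod_t(1+x_t)$, and it is at least $w_T(i)=2^{\sum_tX_t(i)}$. Therefore
$$\sum_tX_t(i)\le\log_2n+\frac32\sum_tx_t .$$
Take expectations and use $\log_2n\le\beta T\zeta$, Step 1 and (10). This yields $\mathbb E\sum_tX_t(i)\le\beta T(7\zeta+3H\delta)$. The lower bound in (8) completes the proof. ∎

### D.2. From the Pool to the Optimal Visitation Distribution

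Let $d=d^*_\rho$ and $\omega=d/\mu$, so that $0\le\omega\le C$ and $\mathbb E_\mu\omega=1$.

**Lemma D.2.** With probability at least $1-\zeta/H$ over the pool, for all $\theta\in\Theta$ and all $\ell$,
$$d(g_\theta>4\Delta_\ell)\le\frac\zeta{\Delta_\ell}+\frac2{n_\ell}\sum_{i:\,\ell(i)=\ell}\omega(s_i)\,\mathbf 1\{g_\theta(s_i)>3\Delta_\ell\}.$$

*Proof.* Take a $\zeta/(4G)$-net $\mathcal N\subset\Theta$ with $|\mathcal N|\le(1+8GD/\zeta)^p$. Fix $\theta'\in\mathcal N$ and a level $\ell$. For the items of that level, the variables
$$Z_i=\omega(s_i)\mathbf 1\{g_{\theta'}(s_i)>3.5\Delta_\ell\}$$
are independent, lie in $[0,C]$, and have mean $z=d(g_{\theta'}>3.5\Delta_\ell)$. Let $\bar Z$ be their average. If $z>\zeta/\Delta_\ell$, the multiplicative Chernoff bound gives
$$\mathbb P(\bar Z<z/2)\le e^{-n_\ell z/(8C)}\le\frac\zeta{rH|\mathcal N|}.$$
By a union bound, with probability at least $1-\zeta/H$ we have $z\le\zeta/\Delta_\ell+2\bar Z$ for all $\theta'$ and $\ell$.

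For any $\theta$, the nearest net point satisfies $\|g_\theta-g_{\theta'}\|_\infty\le\zeta/2\le\Delta_\ell/2$ by Lemma A.1. Hence
$$\{g_\theta>4\Delta_\ell\}\subseteq\{g_{\theta'}>3.5\Delta_\ell\}\subseteq\{g_\theta>3\Delta_\ell\},$$
and the claim follows. ∎

### D.3. Proof of Theorem 6.1: Global Optimality and Sample Complexity

Every $x\in[0,H]$ satisfies
$$x\le4\zeta+4\sum_{\ell<r}\Delta_\ell\,\mathbf 1\{x>4\Delta_\ell\}. \tag{11}$$
This is clear if $x\le4\zeta$. Otherwise, let $\ell$ be the largest level with $x>4\Delta_\ell$. Then $\ell<r-1$, because $4\Delta_{r-1}\ge2H$. So $x\le8\Delta_\ell$, which equals the right side of (11).

Apply (11) to $g_U(s)$ and integrate over $s\sim d$. On the event of Lemma D.2, use that lemma with $\theta=\theta_U$. Off the event, use $g_U\le H$. Then take expectations, first given the pool using Lemma D.1, and then over the pool using $\mathbb E_\mu\omega=1$. We obtain
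$$\mathbb E\,\mathbb E_dg_U\le5\zeta+4r\big(\zeta+2(14\zeta+6H\delta)\big)\le r(121\zeta+48H\delta).$$
The error bound follows from (1).

For the counts, note that $T=\mathcal O(H\Lambda\zeta^{-2}\log n)$ and $TM=\mathcal O(|\mathcal A|^2H^2\Lambda^2\zeta^{-4}\log n)$. An item of level $\ell$ is tested $\beta T\Delta_\ell=\tilde{\mathcal O}(\Delta_\ell/\zeta)$ times in expectation. The expected number of test episodes at that level is thus
$$\tilde{\mathcal O}\Big(\frac{Cp\Delta_\ell}\zeta\cdot\frac{\Delta_\ell}\zeta\cdot\frac{|\mathcal A|H^2}{\Delta_\ell^2}\Big)=\tilde{\mathcal O}\Big(\frac{Cp|\mathcal A|H^2}{\zeta^2}\Big).$$
This also bounds the $n=\tilde{\mathcal O}(CpH/\zeta)$ draws from $\mu$. Sum over the $r$ levels and substitute $\zeta=\tilde\Theta(\epsilon/H)$. ∎

The number of test episodes is a sum of independent variables, each at most $\tilde{\mathcal O}(|\mathcal A|H^2\zeta^{-2})$. By Bernstein's inequality, it obeys the same bound, up to logarithms, with probability at least $1-\zeta$. Stopping when this budget is exceeded adds at most $H\zeta$ to the error.

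## E. Proof of Theorem 7.1: Lower Bounds

### E.1. The Instances

Let $K=\log_2C$ for arbitrary restarts and $K=2\log_2C$ for fixed restarts. Put $m=p/K$, $\gamma=1-1/K$ and $\lambda=6\epsilon\le1/4$.

There are $m$ locks, and lock $j$ has a uniformly random key $z_j\in\{0,1\}^K$. The states consist of blocks $(j,h)$ for $j\le m$ and $h\le K$, together with an absorbing terminal state. Every action moves from block $(j,h)$ to block $(j,h+1)$, or to the terminal state if $h=K$.

Each nonterminal state is *live* or *dead*. For $h<K$, the next state is live exactly when the current state is live and the action is $z_{j,h}$. Costs are zero except at $h=K$, where they are Bernoulli. Their mean is $1/2-\lambda$ for action $z_{j,K}$ in a live state, and $1/2$ otherwise.

The distribution $\rho$ selects a uniform lock and a uniform live state of its first block. The distribution $\mu$ puts mass $1/2$ on the terminal state and spreads mass $1/(2p)$ uniformly over each block. The blocks are built as follows.

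- **Arbitrary restarts.** The states of block $(j,h)$ are the binary strings of length $h-1$, and an action appends one bit. The live state is the prefix of $z_j$. The transitions, $\mu$ and $\rho$ do not depend on the keys.
- **Fixed restarts.** Each block has $N_0C/2$ states, of which a uniformly random subset of size $N_0$ is live. Each transition draws a uniform state of the required type. We will take $N_0$ large.

Let $\Theta=[0,1]^p$, where $\theta_{j,h}$ is the probability of action $1$ throughout block $(j,h)$. The action at the terminal state is fixed. This class is affine, and it has the constants $D,k_\pi,l_\pi,\kappa$ in the theorem.

For every policy, the two actions have equal values at a dead state, and the key action is at least as good as the other at a live state. So $\theta=z$ is greedy for every $Q_\theta$ and is optimal. In particular, $\delta=0$.

The distribution $d^*_\rho$ gives each block mass at most $(1-\gamma)/m=1/p$, spread uniformly over its live states. These form at least a $2/C$ fraction of the block. At the terminal state the density ratio is at most $2$. Hence $C_\rho\le C$.

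Run the output policy for one extra episode from a uniform live state of block $(j,1)$. Let $E_j$ be the event that its $K$ actions equal $z_j$. Averaged over instances, the expected error is
$$\gamma^{K-1}\lambda\Big(1-\frac1m\sum_j\mathbb P(E_j)\Big),\qquad\text{where }\gamma^{K-1}\ge1/e. \tag{12}$$

### E.2. Information in One Episode

For fixed restarts, we first remove the identities of the states. At most $b=K(N+1)$ nonterminal states are visited, including the extra episode. A draw from $\mu$ within a block is equivalent to choosing the type live with probability $2/C$, and then a uniform state of the chosen type.

Condition on the past, on the types of the visited states, and on the type of the next state. The next state is a repeat with probability at most $b/N_0$. Otherwise, by symmetry, it is uniform among the unseen states of its block.

Up to total variation $b^2/N_0$, we may therefore use a *blind model*. In it the types evolve as before, but every visit shows a uniform unseen label, independently of its type. We work in this model and let $N_0\to\infty$.

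In both cases, given all earlier observations and actions, a last-layer cost in lock $j$ is Bernoulli with mean $1/2-\lambda q$, where:

- With arbitrary restarts, $q=\mathbf 1\{y=z_j\}$, where $y$ is the last state followed by the last action.
- With a fixed restart from $\rho$, $q=\mathbf 1\{y=z_j\}$, where $y$ is the action sequence of the episode.
- With a fixed restart from $\mu$, $q\le2/C$, since the episode must have started at a live state.

For any fixed history, the average of $q^2$ over $z_j$ is thus at most $\chi$, where $\chi=1/C$ for arbitrary restarts and $\chi=4/C^2$ for fixed restarts.

### E.3. Change of Measure

Let $N_j$ be the number of last-layer costs that the algorithm observes in lock $j$. Since $\sum_jN_j\le N$,
$$\frac1m\sum_j\mathbb P(N_j>8N/m)\le\frac18 .$$

Fix $j$, and abort the run just before $N_j$ would exceed $8N/m$. Let $P_z$ be the law of the resulting transcript. If the run is not aborted, the transcript includes the actions of the extra episode, but not its cost. Let $P^0_z$ be the same law with $\lambda$ replaced by $0$ in lock $j$.

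The law $P^0_z$ does not depend on $z_j$. Averaged over $z_j$, it therefore gives probability at most $2^{-K}\le1/4$ to the event that the run is not aborted and $E_j$ occurs.

For $0\le x\le1/4$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\big\|\,\mathrm{Ber}(\tfrac12-x)\big)=-\tfrac12\log(1-4x^2)\le4x^2 .$$
The two laws differ only in the last-layer costs of lock $j$. By the chain rule, and again because $P_z^0$ does not depend on $z_j$,
$$\mathbb E_z\,\mathrm{KL}(P^0_z\|P_z)\le4\lambda^2\chi\cdot\frac{8N}m .$$
Pinsker's and Jensen's inequalities now give
$$\frac1m\sum_j\mathbb P(E_j)\le\frac18+\frac14+\sqrt{\frac{16\lambda^2\chi N}m}.$$

If $N\le m/(1024\lambda^2\chi)$, the right side is at most $1/2$. By (12), the average error is then at least $\lambda/(2e)=3\epsilon/e>\epsilon$. For fixed restarts, the strict inequality persists in the original model when $N_0$ is large enough. Some instance would therefore have expected error above $\epsilon$, a contradiction.

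Hence $N>m/(1024\lambda^2\chi)$. Substituting $\lambda=6\epsilon$ and the two values of $(m,\chi)$ proves both bounds. ∎
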